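\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\err}{\mathfrak{e}}
\newcommand{\qqq}{q_B^{\otimes 3}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\title{\Large\textbf{On extending the octonion Wishart distribution beyond order three}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how large a random Hermitian octonion matrix can be if all its $3\times3$
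principal submatrices have exactly the Wishart distribution with $n$ degrees of freedom. For
identity covariance and large $n$, the maximum order lies between $e^{c_0n}$ and
$12\sqrt n\,256^n$, where $c_0>0$ is an absolute constant. If invariance under real rotations is
also required, the order is at most $32n/7+6$. For certain positive definite quaternion
covariances, order four is already impossible, for every $n>2$ and every elliptical generator.
\end{abstract}

\section{Introduction}\label{sec1}

\citet{dg:10} give a single formula for the generalised Wishart density of order $m$ over the four
real normed division algebras, indexed by their dimension $\beta=1,2,4,8$. They warn that much of
the octonion case is conjectural. For $m\le3$ the octonion Wishart distribution is well defined,
because it lives on a symmetric cone, see \citet{fk:94} and, for the noncentral case,
\citet{m:19}. \citet{f:17} obtained it from a normal matrix when $m=2$, and reported simulations
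in which his construction fails when $m=3$.

For $m\ge4$ the Hermitian octonion matrices do not form a Jordan algebra, see \citet{jnw:34}. This
removes the usual derivation of the density, but leaves open whether a suitable distribution can
be obtained in another way. The question can be posed without a determinant, eigenvalues or a data
matrix. For $\beta=1,2,4$, principal submatrices of a Wishart matrix are Wishart, and an octonion
Wishart matrix should at least share this property. We therefore call a random Hermitian octonion
matrix $\bS$ \emph{locally Wishart} with parameters $(n,\bSig)$ if
\[
  \bS_T\sim\mathcal W_3^8(n,\bSig_T)\qquad\text{for every set $T$ of three indices},
\]
where the subscript denotes a principal submatrix. Let $M(n)$ be the supremum of the orders of such
matrices when $\bSig=\bI$. For $\beta=1,2,4$ and integer $n\ge3$ the analogous quantity is
infinite, as is seen by taking $\bX^*\bX$ with $\bX$ normal. Our main result is that, for the
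octonions and all sufficiently large $n$,
\begin{equation}\label{main}
  e^{c_0n}\le M(n)\le 12\sqrt n\,256^n .
\end{equation}
Thus no definition of the octonion Wishart distribution that agrees with the usual one in order
three can be consistent in all orders. Yet, for identity covariance and large $n$, exact
consistency is attainable far beyond the range $m\le n$ of \citet{dg:10}.

Joint distributions with prescribed Wishart submatrices were constructed for decomposable graphs
by \citet{dl:93}, see also \citet{lm:07}. The family of all triples is not decomposable when
$m\ge4$, and in that situation marginals which agree on their overlaps need not have a joint
distribution, see \citet{v:62}. We know of no earlier result showing either that $M(n)$ is finite
or that it exceeds three.

Section \ref{sec2} collects the facts needed about order three, and two results on integration.
Section \ref{sec3} contains the nonexistence theorems: a counterexample of order four with a
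nondiagonal covariance, the upper bound in (\ref{main}), and a linear bound under rotational
invariance. Section \ref{sec4} gives the construction behind the lower bound in (\ref{main}). It
also transfers (\ref{main}) to generalised Wishart distributions with diagonal covariance and at
most one noncentral column.

\section{Preliminary results}\label{sec2}

Throughout, $n>2$ is real, $N=8n$, and $C$ denotes a positive absolute constant which may change
from one occurrence to the next. The total variation distance $d_{TV}$ is the largest difference
between the probabilities of an event.

\subsection{Notation and the distribution of order three}

We identify the octonions $\mathfrak O$ with $\mathbb R^8$, with
$\langle x,y\rangle=\re(\bar xy)$. Any two octonions generate an associative subalgebra, and
$\re(xyz)$ does not depend on the bracketing and is invariant under cyclic permutation, see
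\citet{b:02}. Write $\mathfrak O=\mathfrak H\oplus\mathfrak H\ell$, so that $x(y\ell)=(yx)\ell$
for quaternions $x,y$. Fix orthonormal imaginary quaternions $u_1,u_2$, and put $u_3=\ell$ and
$\omega_{ij}=\bar u_iu_j$. Since $(u_1u_2)(u_2\ell)=(u_2u_1u_2)\ell=u_1\ell$,
\begin{equation}\label{anti}
  \omega_{12}\,\omega_{23}=-\omega_{13}.
\end{equation}
In an associative algebra the sign would be positive.

Let $\mathfrak S_m^8$ be the space of Hermitian octonion matrices of order $m$. On
$\mathfrak S_3^8$, with Jordan product $\circ$, the determinant is
\[
 |\bS|=s_{11}s_{22}s_{33}+2\re(s_{12}s_{23}s_{31})
 -s_{11}|s_{23}|^2-s_{22}|s_{31}|^2-s_{33}|s_{12}|^2 .
\]
The cone $\mathfrak P_3^8$ of positive definite matrices is defined by positivity of the leading
principal minors. Its closure is the set of squares, and is self-dual for
$\tr(\bS\circ\mathbf Y)=\sum_{i,j}\langle s_{ij},y_{ij}\rangle$. Moreover,
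\begin{equation}\label{gamma}
 \int_{\mathfrak P_3^8}e^{-\tr(\mathbf Z\circ\bS)}|\bS|^{4n-9}(d\bS)
 =\Gamma_3^8[4n]\,|\mathbf Z|^{-4n},\qquad \mathbf Z\in\mathfrak P_3^8 .
\end{equation}
For these facts see \citet[Chapters III, VI and VII]{fk:94}. The central generalised Wishart
distribution $\mathcal{GW}_3^8(n,\bSig,h)$ has density proportional to
$|\bS|^{4n-9}h(\tr(\bSig^{-1}\circ\bS))$ on $\mathfrak P_3^8$. The generator $h(u)=e^{-4u}$ gives
$\mathcal W_3^8(n,\bSig)$.

The correlations of $\bS$ are $r_{ij}=s_{ij}/\sqrt{s_{ii}s_{jj}}$, taken to be zero unless
$s_{ii},s_{jj}>0$. The \emph{triangle} $(i,j,k)$ is the triple $(r_{ij},r_{jk},r_{ki})$. Permuting
its vertices gives a group of six transformations of $\mathfrak O^3$, generated by
\begin{equation}\label{sym}
 (a,b,c)\mapsto(b,c,a),\qquad (a,b,c)\mapsto(\bar c,\bar b,\bar a).
\end{equation}
A function invariant under this group is called \emph{symmetric}, and $\Sym$ denotes the average
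over the group. The determinant of a correlation matrix is the symmetric function
\begin{equation}\label{delta}
\begin{split}
 \Delta(a,b,c)&=1-|a|^2-|b|^2-|c|^2+2\re(abc)\\
 &=(1-|a|^2)(1-|b|^2)-|\bar c-ab|^2 .
\end{split}
\end{equation}
The matrix is positive definite on $\mathcal E=\{|a|,|b|,|c|<1,\ \Delta>0\}$. Let
$\gamma_k=(k+1)(k+2)(k+3)(k+4)/\pi^4$, and define the densities
\[
 q(x)=\gamma_{4n-5}(1-|x|^2)^{4n-5}\ \text{ on }\{|x|<1\},\qquad
 f=\gamma_{4n-5}\gamma_{4n-9}\,\Delta^{4n-9}\ \text{ on }\mathcal E .
\]

\begin{lem}\label{lemcor}
If $\bS\sim\mathcal W_3^8(n,\bI)$, then the $8s_{ii}$ are independent $\chi^2_N$ variables,
independent of $(a,b,c)=(r_{12},r_{23},r_{31})$, which has density $f$. Any two of $a,b,c$ are
independent, each with density $q$, mean zero and covariance $\bI/N$. Also,
$\E[\bar c\mid a,b]=ab$.
\end{lem}
\begin{proof}
We have $|\bS|=s_{11}s_{22}s_{33}\Delta$, and the Jacobian of the change to correlations is
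$(s_{11}s_{22}s_{33})^8$. By (\ref{delta}), the distribution of $\bar c$ given $a,b$ is spherical
about $ab$, and integrating $f$ over $c$ gives $q(a)q(b)$. Finally, $a$ is spherical and
$|a|^2\sim\mathrm{Beta}(4,4n-4)$.
\end{proof}

\begin{lem}\label{lemreal}
Let $(a,b,c)\in\mathcal E$, and let $a',b',c'$ be unit octonions with $\overline{c'}=a'b'$. Then
the real symmetric matrix with unit diagonal and off-diagonal entries $\langle a,a'\rangle$,
$\langle b,b'\rangle$, $\langle c,c'\rangle$ is positive semidefinite.
\end{lem}
\begin{proof}
For real $t_1,t_2,t_3$, the entries of $\mathbf v=(t_1a',t_2,t_3\overline{b'})^T$ lie in an
associative subalgebra, so $\mathbf{vv}^*$ is a square. By self-duality its inner product with the
correlation matrix is nonnegative. This inner product is
$\sum t_i^2+2t_1t_2\langle a,a'\rangle+2t_2t_3\langle b,b'\rangle+2t_3t_1\langle c,c'\rangle$.
\end{proof}

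\subsection{Two results on integration}

The first is a uniform version of the saddlepoint approximation, compare \citet{d:54}. On
$\mathbb C^d$ we write $z\cdot w=\sum z_jw_j$, and $|z|$ for the Euclidean norm. Put
$\eta=10^{-3}$.

\begin{lem}\label{lemsad}
Let $d\le24$, and let $G$ be holomorphic on $\{|z|<6R\}\subset\mathbb C^d$, with $G(0)=0$,
$|\nabla G(0)|\le\eta R$ and $\|\nabla^2G-\bI\|\le\eta$. Then $G$ has exactly one critical point
$z_*$ with $|z_*|\le2\eta R$, and $|G(z_*)|\le5\eta^2R^2$. If $NR^2\ge C$, then
\[
 \int_{[-R,R]^d}e^{-NG(x)}dx=(2\pi/N)^{d/2}e^{-NG(z_*)}(1+\zeta),\qquad|\zeta|\le1/2 .
\]
\end{lem}
\begin{proof}
The map $z\mapsto z-\nabla G(z)$ is a contraction of $\{|z|\le2\eta R\}$ into itself. This gives
$z_*$, and Taylor's formula bounds $G(z_*)$.

Translate the cube by $z_*$, one coordinate at a time, using Cauchy's theorem. The side terms are
integrals over sets of total measure at most $CR^d$. Their points have the form $x+w$, with $x$ on
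the boundary of the cube and $|w|\le2\eta R$, so that $\re G\ge R^2/3$ on them. Their contribution
to $\zeta$ is at most $C(NR^2)^{d/2}e^{-NR^2/4}$.

On the translated cube, $|G(z_*+x)-G(z_*)-|x|^2/2|\le\eta|x|^2/2$. Replacing $G$ by this quadratic
approximation contributes at most $(1-\eta)^{-d/2}-1<1/50$ to $\zeta$. The normal tail outside the
cube contributes a term which tends to zero as $NR^2\to\infty$.
\end{proof}

For $\varphi=f$ (with $d=24$) and $\varphi=q$ (with $d=8$), define
\[
 \cL_\varphi(\theta)=\int e^{N\theta\cdot x}\varphi(x)\,dx,\qquad
 \varphi^{[\rho]}(x)=\Big(\frac N{2\pi}\Big)^d\int_{[-\rho,\rho]^d}
 \cL_\varphi(\ii t)e^{-\ii Nt\cdot x}dt .
\]

\begin{lem}\label{lemlap}
Let $\varphi$ be $f$ or $q$.
\begin{enumerate}
\item[(i)] There is a fixed ball about $0$ in $\mathbb C^d$ on which, for all large $n$,
$\cL_\varphi$ has no zeros and $|\log\cL_\varphi|\le CN$, where $\log\cL_\varphi(0)=0$.
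\item[(ii)] If $0<\rho\le1$ and $n$ is large in terms of $\rho$, then
$\sup|\varphi-\varphi^{[\rho]}|\le e^{-\rho^2N/C}$.
\end{enumerate}
\end{lem}
\begin{proof}
We treat $f$, and put $k=4n-9$. For $q$, replace $\Delta$ by $1-|x|^2$ and $k$ by $4n-5$.

(i) As a polynomial, $\Delta(z)=1-z\cdot z+O(|z|^3)$, and $k/N\to1/2$. Hence, for a small absolute
$R$, large $n$ and $|\theta|\le\eta R^2$, Lemma \ref{lemsad} applies to
$G(z)=-(k/N)\log\Delta(z)-\theta\cdot z$. The integral of $\Delta^ke^{N\theta\cdot x}$ over the
cube therefore has modulus at least $\frac12(2\pi/N)^{12}e^{-5\eta^2R^2N}$. On the rest of
$\mathcal E$ we have $\Delta\le1-R^2$, by (\ref{delta}) and symmetry. That part of the integral is
at most $Ce^{-kR^2+2\eta R^2N}$, which is smaller. Thus $\cL_f(\theta)\ne0$. Since
$\re\log\cL_f(\theta)\le2N|\theta|$, the Borel--Carath\'eodory inequality on complex lines gives
the bound on the ball of half the radius.

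(ii) On a line parallel to a coordinate axis, $f$ is either zero or, after a translation,
$\gamma_{4n-5}\gamma_{4n-9}(l^2-x^2)^k$ on $[-l,l]$, with $l\le1$. Let $s\ge0$ and
$\tau=\rho/4$. In $\int_{-l}^l(l^2-x^2)^ke^{\ii Nsx}dx$, move the path to $z=x+\ii\tau y$, where
$y=l^2-x^2$. Then
\[
 |l^2-z^2|=y\,|1+\tau^2y-2\ii\tau x|\le y(1+2\tau^2),\qquad ye^{-s\tau y}\le(1+s\tau)^{-1}.
\]
Negative $s$ follows by conjugation. Integrating first along the largest coordinate of $t$, and
using $N\ge k$, we obtain
\[
 |\cL_f(\ii t)|\le CN^8\Big(\frac{1+2\tau^2}{1+\tau|t|_\infty}\Big)^k
 \le CN^8(1+\tau|t|_\infty)^{-k/3}\qquad\text{for }|t|_\infty\ge\rho ,
\]
since $(1+2\tau^2)^3\le(1+4\tau^2)^2$. The claim follows by Fourier inversion.
\end{proof}

\section{Nonexistence}\label{sec3}

We begin with a nondiagonal covariance. Let $\mathbf v=(-\omega_{12},1,-\bar\omega_{23})^T$. By
(\ref{anti}), $\mathbf{vv}^*$ has unit diagonal and off-diagonal entries $-\omega_{ij}$. For
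$0\le t<1$ define, with indices $0,1,2,3$,
\[
 \bSig=\begin{pmatrix}1&\mathbf 0\\ \mathbf 0&(1-t)\bI_3+t\,\mathbf{vv}^*\end{pmatrix}.
\]
Its entries lie in the copy of the quaternions generated by $\omega_{12}$ and $\omega_{23}$, and
it is positive definite as a quaternion matrix.

\begin{thm}\label{thfour}
Let $1/2<t<1$, let $n>2$, and let $h$ be any generator. For every random
$\bS\in\mathfrak S_4^8$ there is a set $T$ of three indices such that
\[
 d_{TV}\big(\bS_T,\ \mathcal{GW}_3^8(n,\bSig_T,h)\big)\ge\frac{\arccos(-t)}{\pi}-\frac23>0 .
\]
In particular, there is no locally Wishart matrix with parameters $(n,\bSig)$.
\end{thm}
\begin{proof}
Put $y_i=8\langle u_i,s_{0i}\rangle$. Suppose first that $\bS_T\sim\mathcal W_3^8(n,\bSig_T)$,
where $T=\{0,i,j\}$. By (\ref{gamma}), for small $x,x'\in\mathfrak O$,
\[
 \E\,e^{8\langle x,s_{0i}\rangle+8\langle x',s_{0j}\rangle}
 =\big(1-|x|^2-|x'|^2-2\langle x\sigma_{ij},x'\rangle\big)^{-4n}.
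\]
Now $u_i\sigma_{ij}=-tu_i(\bar u_iu_j)=-tu_j$, so the moment generating function of $(y_i,y_j)$ is
$(1-z_1^2-z_2^2+2tz_1z_2)^{-4n}$. This pair is therefore a gamma scale mixture of a centred normal
pair with correlation $-t$, and
\[
 \Pr[y_iy_j<0]=\arccos(-t)/\pi .
\]
The same holds for every generator, because the distribution of
$\bS_T/\tr(\bSig_T^{-1}\circ\bS_T)$ does not depend on $h$. But at most two of $y_1y_2$, $y_2y_3$,
$y_3y_1$ can be negative. For an arbitrary $\bS$, one of the three probabilities is thus at most
$2/3$.
\end{proof}

The last step is the classical Boole--Bell inequality for three signs. The bound tends to $1/3$ as
$t\to1$, whatever $n$ may be. From now on the covariance is the identity, and we put
$A_n=4\sqrt n\,256^n$.

\begin{thm}\label{thupper}
For every $n>2$, $M(n)\le3A_n$. Moreover, if $m\ge7A_n$, then every random
$\bS\in\mathfrak S_m^8$ has a principal submatrix with
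$d_{TV}(\bS_T,\mathcal W_3^8(n,\bI))\ge(5A_n)^{-3}$.
\end{thm}
\begin{proof}
Use the indices $0,1,\dots,k$. For $i=1,2,3$, let $X_i$ be the number of $j\ge1$ with
$\langle r_{0j},u_i\rangle>\sqrt3/2$. We claim that if all the $\bS_T$ are positive definite, then
some $X_i$ is zero.

Otherwise, choose an index $j_i$ counted by each $X_i$. These indices are distinct, because
$|r_{0j}|<1$ and the $u_i$ are orthonormal. Lemma \ref{lemreal}, for the triangle $(j_1,0,j_2)$
with $a'=\bar u_1$ and $b'=u_2$, gives
\[
 \langle r_{j_1j_2},\omega_{12}\rangle>\cos(\pi/6+\pi/6)=1/2 ,
\]
and likewise for the pairs $23$ and $31$. By (\ref{anti}), the lemma also applies to the triangle
$(j_1,j_2,j_3)$ with $(a',b',c')=-(\omega_{12},\omega_{23},\omega_{31})$. It gives a positive
semidefinite matrix with unit diagonal and all other entries less than $-1/2$. The sum of its
entries is negative, which is impossible. This proves the claim.

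Under $q$, the component along a unit vector has density proportional to $(1-x^2)^{(N-3)/2}$. The
probability $p$ that it exceeds $\sqrt3/2$ therefore satisfies
\[
 p\ge\sqrt{\frac{N-3}{2\pi}}\int_{\sqrt3/2}^1x(1-x^2)^{(N-3)/2}dx
 =\sqrt{\frac{N-3}{2\pi}}\,\frac{2^{1-N}}{N-1}\ge\frac1{3.8\sqrt n\,256^n}.
\]
Let $d$ be the largest of the distances $d_{TV}(\bS_T,\mathcal W_3^8(n,\bI))$. The pairwise
independence in Lemma \ref{lemcor} gives $\E(X_i-kp)^2\le kp+k^2d$. By the claim and Chebyshev's
inequality,
\[
 1\le\frac3{kp}+\frac{3d}{p^2}+\binom{k+1}3d .
\]
If $d=0$, then $k+1\le1+3/p\le3A_n$. If $m\ge7A_n$, we may pass to a submatrix with
$k=\lceil6/p\rceil\le7/p$, and then $1/2\le61d/p^3$.
\end{proof}

The bound becomes linear if one more familiar property of the Wishart distribution is imposed.

\begin{thm}\label{throt}
Let $\bS\in\mathfrak S_m^8$ be locally Wishart with parameters $(n,\bI)$. If $\mathbf H^T\bS\mathbf H$
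has the same distribution as $\bS$ for every real orthogonal $\mathbf H$, then $m\le32n/7+6$.
\end{thm}
\begin{proof}
Assume that $k=m-2\ge2$, and put $\nu=N(N+2)$ and $a_{ij}=\im(8s_{ij})=-a_{ji}\in\mathbb R^7$. By
Lemma \ref{lemcor}, given $s_{33}$, the vectors $a_{13}$ and $a_{32}$ are independent centred normal
vectors with covariance $8s_{33}\bI$. Also,
$\E[s_{12}\mid s_{13},s_{32},s_{33}]=s_{13}s_{32}/s_{33}$. With $x\times y=\im(xy)$, it follows that
\begin{gather*}
 \E|a_{13}|^2=7N,\qquad \E|a_{13}|^4=63\nu,\qquad \E|a_{13}|^2|a_{32}|^2=49\nu,\\
 \E\langle a_{13},a_{32}\rangle^2=7\nu,\qquad \E\langle a_{13}\times a_{32},a_{12}\rangle=42N .
\end{gather*}
Define three moments involving four indices:
\begin{gather*}
 v_1=\E\langle a_{13},a_{14}\rangle\langle a_{32},a_{42}\rangle,\qquad
 v_2=\E\langle a_{13},a_{42}\rangle\langle a_{32},a_{14}\rangle,\\
 v_3=\E|a_{12}|^2|a_{34}|^2 .
\end{gather*}

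The difference between $\langle x\times y,z\times w\rangle$ and
$\langle x,z\rangle\langle y,w\rangle-\langle x,w\rangle\langle y,z\rangle$ is an alternating
$4$-form. Its expectation at $(a_{13},a_{32},a_{24},a_{41})$ is zero, since the permutation
$1\to3\to2\to4\to1$ changes its sign. The Cauchy--Schwarz inequality for $a_{12}$ and
$\sum_{j\ge3}a_{1j}\times a_{j2}$ therefore gives
\[
 252kN\le42\nu+(k-1)(v_1-v_2).
\]
The symmetric traceless part of $\sum_{j\ge3}a_{1j}\otimes a_{j2}$ has nonnegative mean square
norm, which gives $27\nu+(k-1)(5v_1/14+v_2/2)\ge0$. Hence
\begin{equation}\label{rot}
 252kN\le96\nu+\tfrac{12}7(k-1)v_1 .
\end{equation}

Rotating the indices $1,2$ by $\pi/4$ in $\E|a_{13}|^2|a_{14}|^2$ gives $2v_1=49\nu-v_3$; the terms
odd in the index $1$ vanish by a change of sign. Nonnegativity of the variance of
$\sum_{i<j}|a_{ij}|^2$ gives
\[
 14N^2+126N+196kN+\tbinom k2(v_3-49N^2)\ge0 .
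\]
So $(k-1)v_1\le49N(k-1)+196N+14N(N+9)/k$. Substitution in (\ref{rot}) yields
$168k\le96N+444+24(N+9)/k$, which fails if $k>4N/7+4$.
\end{proof}

\section{Existence in exponentially large order}\label{sec4}

We now show that the exponential growth in Theorem \ref{thupper} cannot be improved.

\begin{thm}\label{thlower}
There are absolute constants $c_0>0$ and $n_0$ such that, for every real $n\ge n_0$ and every
$3\le m\le\lceil e^{c_0n}\rceil$, there is a locally Wishart matrix of order $m$ with parameters
$(n,\bI)$. Its distribution can be taken invariant under permutations of the indices.
\end{thm}

By Lemma \ref{lemcor}, it suffices to construct an \emph{array} $(r_{ij})_{i\ne j}$, with
$r_{ji}=\bar r_{ij}$, all of whose triangles have density $f$. Lemma \ref{lembulk} achieves this up
to an exponentially small error, using only small correlations. Lemma \ref{lemtail} supplies the
large correlations, and Lemma \ref{lemfix} removes the remaining error.

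Let $\varepsilon>0$ be a sufficiently small absolute constant, let $n$ be large in terms of
$\varepsilon$, and put
\[
 \rho=\varepsilon^4,\qquad\delta=\varepsilon^5,\qquad\lambda=e^{-\varepsilon^{11}N},\qquad
 B=[-\delta,\delta]^8\subset\mathfrak O .
\]
The constants $C$ do not depend on $\varepsilon$. We write $\err$ for any quantity whose modulus is
at most $e^{-\varepsilon^{10}N/C}$, uniformly in all its arguments, random or not. Such a quantity
remains of this form after multiplication by a fixed power of $N$, of $1/\lambda$ or of
$e^{\delta^3N}$. This rule is used only finitely many times.

Let $q_B$ be the density $q$ conditioned on $B$. On $B^3$ we have
$\Delta=(1-|a|^2)(1-|b|^2)(1-|c|^2)(1+O(\delta^3))$. The formulae for $q$ and $f$ then give
\begin{equation}\label{basic}
 \int_{B^c}q=\err,\qquad q\ge e^{-C\delta^2N}\ \text{ on }B,\qquad
 f\le e^{C\delta^3N}\qqq\ \text{ on }B^3 .
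\end{equation}
Since $\delta/\rho$ is small, Lemma \ref{lemlap}(ii) now shows that
\begin{equation}\label{trunc}
 q^{[\rho]}=(1+\err)q_B\ \text{ on }B,\qquad f^{[\rho]}=f+\err\,\qqq\ \text{ on }B^3 .
\end{equation}

\begin{lem}\label{lembulk}
There are random probability densities $\kappa_{ij}$ on $B$, indexed by pairs of distinct positive
integers, such that $\kappa_{ji}(\bar x)=\kappa_{ij}(x)$, their joint distribution is invariant
under permutations of the indices, and
\begin{gather}
 \kappa_{ij}\ge\lambda q_B/2,\qquad \E\,\kappa_{12}(a)\kappa_{23}(b)=q_B(a)q_B(b),\label{k1}\\
 g(a,b,c):=\E\,\kappa_{12}(a)\kappa_{23}(b)\kappa_{31}(c)=f+\err\,\qqq\quad\text{on }B^3.\label{k2}
\end{gather}
\end{lem}
\begin{proof}
\emph{Step 1: a root of the interaction.} For $\theta_1,\theta_2,\theta_3\in\mathbb C^8$, let
\[
 H=\log\cL_f(\theta_1,\theta_2,\theta_3)-\sum_{s=1}^3\log\cL_q(\theta_s),\qquad
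 F=1+\frac{e^H-1}{(1-\lambda)^3}.
\]
By pairwise independence, $H$ vanishes whenever one $\theta_s$ is zero. Its Taylor series thus
starts in degree at least three, and Lemma \ref{lemlap}(i) gives
$|H|\le C\rho^3N=C\varepsilon^{12}N$ on the polydisc of radius $20\rho$. With
$\lambda'=1-(1-\lambda)^3\le3\lambda$, we have $|\lambda'e^{-H}|\le1/2$ there. Hence
\[
 \log F=H+\log(1-\lambda'e^{-H})-\log(1-\lambda')
\]
is holomorphic and bounded by $C\rho^3N$. Put $L=\lceil\rho^2N\rceil$ and $U=F^{1/L}-1$.

Then $|U|\le C\rho$ on this polydisc, $U$ is real at real points, and $U$ vanishes whenever one
$\theta_s$ is zero. It is also invariant under (\ref{sym}), where octonion conjugation is extended
to the complex linear map $J=\diag(1,-1,\dots,-1)$. By Cauchy's estimates,
\[
 U=\sum_{\alpha}U_\alpha\prod_{s=1}^3\Big(\frac{\theta_s}{10\rho}\Big)^{\alpha_s},\qquad
 \|U\|:=\sum_\alpha|U_\alpha|\le C\rho ,
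\]
where the $U_\alpha$ are real and $\alpha=(\alpha_1,\alpha_2,\alpha_3)$ runs over triples of nonzero
multi-indices. Note that $\|U\|>0$, since $f\ne q^{\otimes3}$.

\emph{Step 2: a representation by random signs.} Choose $\alpha$ with probability
$|U_\alpha|/\|U\|$. Let $w$ be the real cube root of $\mathrm{sign}(U_\alpha)\|U\|/6$, and put
$\psi_s(\theta)=w\,(\theta/(10\rho))^{\alpha_s}$. Then
$\E\,\psi_1(\theta_1)\psi_2(\theta_2)\psi_3(\theta_3)=U/6$. Define
\[
 \bPsi(\theta)=\begin{pmatrix}0&\psi_1(\theta)&\psi_3(J\theta)\\
 \psi_1(J\theta)&0&\psi_2(\theta)\\ \psi_3(\theta)&\psi_2(J\theta)&0\end{pmatrix},\qquad
 K_{ij}(\theta)=\xi_i^T\bPsi(\theta)\xi_j ,
\]
where the $\xi_i$ are uniform on $\{-1,1\}^3$, independent of each other and of $\alpha$. We have
$K_{ij}(0)=0$, $K_{ji}(\theta)=K_{ij}(J\theta)$, and $|K_{ij}|\le C\rho^{1/3}$ on the polydisc of
radius $10\rho$.

The product of one or two of $K_{12}(\theta_1),K_{23}(\theta_2),K_{31}(\theta_3)$ has mean zero,
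since some $\xi_i$ occurs in it only once. The product of all three has mean
$\E\tr\bPsi(\theta_1)\bPsi(\theta_2)\bPsi(\theta_3)$. This trace is the sum of the six images of
$\psi_1(\theta_1)\psi_2(\theta_2)\psi_3(\theta_3)$ under (\ref{sym}), so its mean is $U$.

Take $L$ independent copies $K^{(l)}$ of the whole construction, and put
\[
 \Phi_{ij}(\theta)=\cL_q(\theta)\prod_{l=1}^L\big(1+K^{(l)}_{ij}(\theta)\big).
\]
It follows that
\begin{equation}\label{mom}
\begin{gathered}
 \E\,\Phi_{12}=\cL_q,\qquad\E\,\Phi_{12}(\theta_1)\Phi_{23}(\theta_2)=\cL_q(\theta_1)\cL_q(\theta_2),\\
 \E\,\Phi_{12}(\theta_1)\Phi_{23}(\theta_2)\Phi_{31}(\theta_3)
 =\cL_q(\theta_1)\cL_q(\theta_2)\cL_q(\theta_3)\,F .
\end{gathered}
\end{equation}

\emph{Step 3: inversion.} Dropping the indices, write $\Phi=e^{N\Lambda}$, where $\Lambda(0)=0$ and
$\Lambda$ is real at real points. The function $N^{-1}\log\cL_q$ is bounded on a fixed ball, and has
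gradient $0$ and Hessian $\bI$ at the origin. The rest of $\Lambda$ is at most
$C(L/N)\rho^{1/3}\le C\rho^{7/3}$ in modulus on the polydisc of radius $10\rho$. Thus, for every
outcome of the random choices, Cauchy's estimates give
\begin{equation}\label{lam}
 |\nabla\Lambda(0)|\le C\rho^{4/3}\le\delta/4,\qquad
 \|\nabla^2\Lambda-\bI\|\le C\rho^{1/3}\le\eta\quad\text{on }\{|\theta|<6\rho\}.
\end{equation}
Define the real function
\[
 p(x)=\Big(\frac N{2\pi}\Big)^8\int_{[-\rho,\rho]^8}\Phi(\ii t)e^{-\ii Nt\cdot x}dt .
\]
We claim that
\begin{equation}\label{pos}
 p>0\ \text{ on }B,\qquad\int_Bp=1+\err .
\end{equation}

For $x\in B$, Lemma \ref{lemsad} applies with $R=\rho$ to $G(z)=-\Lambda(\ii z)+\ii z\cdot x$.
Reflecting the real part of $z$ replaces $G(z)$ by its complex conjugate. By uniqueness, $z_*$ is
purely imaginary, and so $G(z_*)$ is real. Hence $p(x)>0$.

Next, (\ref{lam}) gives $|\Phi(\ii t)|\le1$ and $|\Phi(\ii t)-1|\le N|t|$ on the cube of
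integration. In particular $|p|\le N^8$ everywhere. If $x\notin B$, there is a signed coordinate
vector $u$ with $u\cdot x>\delta$. For $\theta=su+\ii t$, with $0\le s\le\delta/2$ and $t$ in the
cube, (\ref{lam}) gives
\[
 \re\big(\Lambda(\theta)-\theta\cdot x\big)\le-s\delta/4-|t|^2/3 .
\]
Moving the path in that coordinate from $s=0$ to $s=\delta/2$, and noting that $|t|\ge\rho$ on the
two sides, we obtain $|p(x)|\le N^8e^{-\delta^2N/8}$.

Now let $\sigma=e^{\delta^2N/100}$, and let $Z$ be a centred normal vector with covariance
$(N\sigma)^{-2}\bI$. By Fubini's theorem,
\[
 \int_{\mathbb R^8}p(x)e^{-|x|^2/(2\sigma^2)}dx
 =\E\big[\Phi(\ii Z);\,|Z|_\infty\le\rho\big]=1+O(1/\sigma),
\]
where the expectation is over $Z$ only. The part of this integral outside $B$ is at most
$CN^8\sigma^8e^{-\delta^2N/8}=\err$ in modulus. Removing the Gaussian factor on $B$ changes it by at
most $N^8\sigma^{-2}=\err$. This proves (\ref{pos}).

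\emph{Step 4: normalisation.} On $B$, define
\[
 \kappa_{ij}=q_B+(1-\lambda)\Big(p_{ij}-q^{[\rho]}-q_B\int_B(p_{ij}-q^{[\rho]})\Big).
\]
This function has integral one and the required symmetries. The first line of (\ref{mom}) gives the
identity in (\ref{k1}). By (\ref{trunc}) and (\ref{pos}),
\[
 \kappa_{ij}=(1-\lambda)p_{ij}+\lambda q^{[\rho]}+\err\,q_B
 =(1+\err)\big((1-\lambda)p_{ij}+\lambda q^{[\rho]}\big)\ge\lambda q_B/2 .
\]
By (\ref{mom}), the mean of the product of $(1-\lambda)\Phi_{ij}+\lambda\cL_q$ around a triangle is
\[
 \cL_q(\theta_1)\cL_q(\theta_2)\cL_q(\theta_3)\big(1+(1-\lambda)^3(F-1)\big)=\cL_f .
\]
So the mean of the product of the positive functions $(1-\lambda)p_{ij}+\lambda q^{[\rho]}$ is
$f^{[\rho]}$. Thus $g=(1+\err)f^{[\rho]}$, and (\ref{k2}) follows from (\ref{basic}) and
(\ref{trunc}).
\end{proof}

Drawing the $r_{ij}$, $i<j$, independently from the $\kappa_{ij}$ gives an infinite array whose
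triangles have density $g$. It is an exchangeable array of the type studied by \citet{a:81}.

For a finite measure $P$ on arrays of order $m$, let $\cT P$ be the average of its marginals on all
ordered triangles. This is a symmetric measure with the same mass as $P$, and it is linear in $P$.
We identify measures with their densities.

\begin{lem}\label{lemtail}
If $3\le m\le1/\lambda$, there is a nonnegative measure $P$ on arrays of order $m$ such that
$\cT P=f$ outside $B^3$ and $\cT P=\err\,\qqq$ on $B^3$.
\end{lem}
\begin{proof}
Call an entry \emph{large} if it is outside $B$. Let $f_1$ and $f_2$ be the restrictions of $f$ to
the triples with exactly one, and at least two, large entries.

\emph{Step 1: joining a vertex to a given triangle.} Given $(r_{12},r_{23},r_{31})=(a,b,c)\in\mathcal E$,
relabel cyclically so that $|a|\ge|b|,|c|$. Put $s=\sqrt{(1-|b|^2)(1-|c|^2)}$, and let $y_1,y_2,y_3$ be
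independent and uniform on $\{|y|<s/N\}$. Join a new vertex $j$ by setting $r_{ij}=x_i$, where
\[
 x_1=ay_2+\sqrt{1-|a|^2}\,y_1,\qquad x_2=y_2,\qquad x_3=y_3 .
\]
Each $x_i$ satisfies $|x_i|\le2s/N$ and has density at most $C(N/s)^8$; for $x_1$ this holds because
one of $|a|$ and $\sqrt{1-|a|^2}$ is at least $1/\sqrt2$. The pair $(x_1,x_2)$ has density at most
$C(N/s)^{16}(1-|a|^2)^{-4}$. The other two pairs have density at most $C(N/s)^{16}$.

The new triangles are $(a,x_2,\bar x_1)$, $(b,x_3,\bar x_2)$ and $(c,x_1,\bar x_3)$. If $r$ denotes the
first entry of any one of them, then $\Delta\ge(1-|r|^2)(1-C/N^2)$ on it. Indeed, for the first,
(\ref{delta}) gives $\Delta=(1-|a|^2)(1-|y_1|^2-|y_2|^2)$, and for the others we use $s^2\le1-|r|^2$.
Consequently $f/q(r)\ge(1-|r|^2)^{-4}$ at these triples.

Put $W(x)=(1-|x|^2)^{-8}$. Then $s^{-16}$ is the smallest of $W(a)W(b)$, $W(b)W(c)$ and $W(c)W(a)$.
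Hence, in the original labelling and whichever entry is largest, the density of $(r_{2j},r_{j1})$
given $(a,b,c)$ is at most
\begin{equation}\label{join}
 CN^{16}\,W(b)W(c)\,f(a,\cdot,\cdot)/q(a),
\end{equation}
and similarly for the other two sides. Under $f$, each of $b,c$ is independent of $a$, and
$\int W^4q\le C$ for large $n$. By H\"older's inequality, uniformly in $a$,
\begin{equation}\label{holder}
 \E_f\big[W(b)W(c)\,\mathbf 1\{b\text{ or }c\text{ is large}\}\mid a\big]
 \le C\Big(\int_{B^c}q\Big)^{1/2}=\err .
\end{equation}

\emph{Step 2: at least two large entries.} Give the triangle $(1,2,3)$ the measure $f_2$. Given this
triangle, join each $j\ge4$ independently as in Step 1, and draw all other entries independently from
$q_B$. Let $P_2$ be $\binom m3$ times the resulting measure. Then $\cT P_2$ is the sum, over all sets
of three vertices, of the symmetrised marginals of that measure.

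By (\ref{join}) and (\ref{holder}), a triangle with two vertices in $\{1,2,3\}$ has density $\err f$,
and it has at most one large entry. A triangle with fewer such vertices has density $\err\,\qqq$. To
see this, use the bound on the density of $x_i$, the fact that $q_B\ge1$ on $\{|x|\le2/N\}$, and
(\ref{holder}). Since $m\le1/\lambda$, summing these terms and applying (\ref{basic}) gives
\[
 \cT P_2=f_2+e_1+\err\,\qqq,\qquad 0\le e_1\le\err f_1 ,
\]
with $e_1$ symmetric.

\emph{Step 3: exactly one large entry.} Let $\phi=(f_1-e_1)\mathbf 1\{a\notin B\}\ge0$, so that
$\Sym\phi=(f_1-e_1)/3$. By pairwise independence under $f$, the marginal of $\phi$ in $a$ lies between
$q(a)/2$ and $q(a)$ for $a\notin B$. For the same reason, the conditional densities of $b$ and of $c$
given $a$, under $\phi$, are at most $2q$.

Give $r_{12}$ this marginal measure. Given $r_{12}$, draw the pairs $(r_{2j},r_{j1})$, $j\ge3$,
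independently from the conditional distribution under $\phi$. Draw all other entries independently
from $q_B$. The $m-2$ triangles $(1,2,j)$ have density $\phi$, and every other triangle has density at
most $4(\int_{B^c}q)\,\qqq$. Let $P_1$ be $\binom m2$ times this measure. As
$(m-2)\binom m2=3\binom m3$,
\[
 \cT P_1=f_1-e_1+\err\,\qqq .
\]
The measure $P=P_1+P_2$ has the stated properties.
\end{proof}

\begin{lem}\label{lemfix}
Let $e$ be a symmetric function on $B^3$ with $\int e\,\qqq=0$ and $\sup|e|\le\lambda^3/(500m^3)$.
Then there is a probability measure $P_0$ on arrays of order $m$ with $\cT P_0=g+e\,\qqq$.
\end{lem}
\begin{proof}
The probability density $\Pi=\E\prod_{i<j}\kappa_{ij}(r_{ij})$ satisfies $\cT\Pi=g$. Regard $e$ as a
function of the triangle $(1,2,3)$, and take its \citet{h:48} decomposition $e=\sum_De_D$ under $\qqq$.
Here $D$ runs over the seven nonempty sets of sides, $e_D$ depends only on the entries in $D$ and has
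mean zero in each of them, and $|e_D|\le8\sup|e|$. Put
\[
 \Pi_D=e_D\prod_{ij\in D}q_B(r_{ij})\ \E\prod_{ij\notin D}\kappa_{ij}(r_{ij}).
\]
By the inequality in (\ref{k1}), $|\Pi_D|\le64\lambda^{-3}\sup|e|\,\Pi$.

The marginal of $\Pi_D$ on a triangle not containing $D$ is zero. On a triangle containing $D$ it is
$e_D\,\qqq$, by the identity in (\ref{k1}). Thus $\cT\Pi_D=\nu_D(\Sym e_D)\,\qqq$, where
$\nu_D\ge m^{-3}$ is the proportion of triangles containing $D$. The density
$P_0=\Pi+\sum_D\Pi_D/\nu_D$ is nonnegative, since $7\cdot64<500$. It has mass one, and
$\cT P_0=g+(\Sym e)\,\qqq=g+e\,\qqq$.
\end{proof}

Additive constructions of joint densities from their interactions appear in \citet{w:04}. A similar
passage from approximate to exact marginals is made for $k$-wise independence by \citet{agm:03}.

\begin{proof}[Proof of Theorem \ref{thlower}]
Let $3\le m\le1/\lambda$, and take $P$ from Lemma \ref{lemtail}. Its mass $\mu$ is $\err$. On $B^3$,
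define $e$ by
\[
 f-\cT P=(1-\mu)\big(g+e\,\qqq\big).
\]
This function is symmetric. It has mean zero under $\qqq$, because $f-\cT P$ vanishes outside $B^3$
and has integral $1-\mu$. By (\ref{basic}) and (\ref{k2}), $e=\err$, and so $|e|\le\lambda^6/500$.

Lemma \ref{lemfix} now provides $P_0$, and $P+(1-\mu)P_0$ is a probability measure whose image under
$\cT$ is exactly $f$. Draw an array from it and permute the indices uniformly at random. Every triangle
then has density $f$. Finally, take independent variables $8s_{ii}\sim\chi^2_N$, independent of the
array, and put $s_{ij}=\sqrt{s_{ii}s_{jj}}\,r_{ij}$. By Lemma \ref{lemcor}, $\bS$ is locally Wishart.
As $1/\lambda=e^{8\varepsilon^{11}n}$, we may take $c_0=\varepsilon^{11}$.
\end{proof}

\begin{cor}
Let $d(n)$ be the infimum, over infinite random Hermitian octonion matrices, of
$\sup_Td_{TV}(\bS_T,\mathcal W_3^8(n,\bI))$. There is an absolute $c_1>0$ such that, for large $n$,
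\[
 (5A_n)^{-3}\le d(n)\le e^{-c_1n}.
\]
\end{cor}
\begin{proof}
The lower bound is contained in Theorem \ref{thupper}. For the upper bound, use the infinite array of
Lemma \ref{lembulk} with independent diagonal entries $8s_{ii}\sim\chi_N^2$, and note that
$\int|g-f|=\err$.
\end{proof}

The same threshold governs a class of noncentral generalised Wishart distributions.

\begin{cor}
Let $n,m\ge3$ be integers. Let $\bX\in\mathfrak O^{n\times m}$ have an elliptically contoured density
with row scale matrix $\mathbf\Theta=\bI$, diagonal column scale matrix $\bSig$, and mean
$\boldsymbol\mu$ vanishing outside the first column. Put
$\mathbf\Omega=\bSig^{-1}\boldsymbol\mu^*\boldsymbol\mu$. Let $h$ be the generator of three columns of
$\bX$, and suppose that it has the power series expansion assumed in \citet[Theorem 3.1]{dg:10}. Then
a random $\bS\in\mathfrak S_m^8$ in which every $\bS_T$ has the density
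$\mathcal{GW}_3^8(n,\bSig_T,\mathbf\Omega_T,h)$ of that theorem exists if and only if $m\le M(n)$.
\end{cor}
\begin{proof}
Put $\omega=\tr\mathbf\Omega_T$ and $y=\omega s_{11}/\sigma_{11}$; both are zero if $1\notin T$. The
argument of the Jack polynomials in that density has rank at most one, so only partitions with one part
contribute. The density is therefore proportional to
\[
 |\bS_T|^{4n-9}\sum_{k=0}^\infty
 h^{(2k)}\Big(\sum_{i\in T}\frac{s_{ii}}{\sigma_{ii}}+\omega\Big)\frac{y^k}{k!\,(4n)_k}.
\]
The series depends only on the diagonal. As in Lemma \ref{lemcor}, the correlations have density $f$
and are independent of the diagonal. Thus $m\le M(n)$ is necessary.

The density of the diagonal is proportional to $\prod_{i\in T}s_{ii}^{4n-1}$ times the same series.
This is also the density of the squared lengths of the corresponding columns of $\bX$. Indeed, use polar
coordinates in each column, and recall that a coordinate of a uniform unit vector in $\mathbb R^{8n}$
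has $2k$th moment $(1/2)_k/(4n)_k$. If $m\le M(n)$, it therefore suffices to combine the diagonal of
$\bX^*\bX$ with the correlations of an independent locally Wishart matrix with parameters $(n,\bI)$.
\end{proof}

\section*{Conclusions}

Agreement with the known distribution on principal submatrices of order three is a minimal requirement
for an octonion Wishart distribution. It cannot be met for all covariances, even in order four. For
identity covariance and large $n$ it can be met exactly, and the logarithm of the maximum order is
bounded above and below by constant multiples of $n$.

The distributions constructed here are not claimed to be unique, to be of the form $\bX^*\bX$, or to
have any particular eigenvalue distribution. By Theorem \ref{throt}, they cannot be invariant under real
rotations once $m>32n/7+6$. We have not determined the base of the exponential in (\ref{main}), a
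numerical value of $n_0$, or whether rotationally invariant examples of order greater than three exist.

\begin{thebibliography}{99}

\bibitem[Aldous(1981)]{a:81}
Aldous, D. J., 1981. Representations for partially exchangeable arrays of random variables.
J. Multivariate Anal. 11, 581--598.

\bibitem[Alon et al.(2003)]{agm:03}
Alon, N., Goldreich, O. and Mansour, Y., 2003. Almost $k$-wise independence versus $k$-wise
independence. Inform. Process. Lett. 88, 107--110.

\bibitem[Baez(2002)]{b:02}
Baez, J. C., 2002. The octonions. Bull. Amer. Math. Soc. 39, 145--205.

\bibitem[Daniels(1954)]{d:54}
Daniels, H. E., 1954. Saddlepoint approximations in statistics. Ann. Math. Statist. 25, 631--650.

\bibitem[Dawid and Lauritzen(1993)]{dl:93}
Dawid, A. P. and Lauritzen, S. L., 1993. Hyper Markov laws in the statistical analysis of
decomposable graphical models. Ann. Statist. 21, 1272--1317.

\bibitem[D\'{\i}az-Garc\'{\i}a and Guti\'errez J\'aimez(2010)]{dg:10}
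D\'{\i}az-Garc\'{\i}a, J. A. and Guti\'errez J\'aimez, R., 2010. On Wishart distribution.
arXiv:1010.1799.

\bibitem[Faraut and Kor\'anyi(1994)]{fk:94}
Faraut, J. and Kor\'anyi, A., 1994. Analysis on Symmetric Cones. Oxford University Press, New York.

\bibitem[Forrester(2017)]{f:17}
Forrester, P. J., 2017. Octonions in random matrix theory. Proc. R. Soc. A 473; arXiv:1610.08081.

\bibitem[Hoeffding(1948)]{h:48}
Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution.
Ann. Math. Statist. 19, 293--325.

\bibitem[Jordan et al.(1934)]{jnw:34}
Jordan, P., von Neumann, J. and Wigner, E., 1934. On an algebraic generalization of the quantum
mechanical formalism. Ann. of Math. 35, 29--64.

\bibitem[Letac and Massam(2007)]{lm:07}
Letac, G. and Massam, H., 2007. Wishart distributions for decomposable graphs.
Ann. Statist. 35, 1278--1323.

\bibitem[Mayerhofer(2019)]{m:19}
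Mayerhofer, E., 2019. On Wishart and noncentral Wishart distributions on symmetric cones.
Trans. Amer. Math. Soc. 371; arXiv:1709.08045.

\bibitem[Vorob'ev(1962)]{v:62}
Vorob'ev, N. N., 1962. Consistent families of measures and their extensions.
Theory Probab. Appl. 7, 147--163.

\bibitem[Wang(2004)]{w:04}
Wang, Y. J., 2004. Compatibility among marginal densities. Biometrika 91, 234--239.

\end{thebibliography}

\end{document}
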